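# Lossless Embeddings Make Scaled Relative Graph Analysis of Lur'e Systems Asymptotically Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Scaled Relative Graph* (SRG) of a non-square system depends on how its inputs and outputs are embedded in a common Hilbert space. We show that a dynamic choice of this embedding removes the conservatism of SRG analysis. We consider continuous-time systems made of a stable rational linear block and a globally Lipschitz static nonlinearity, both possibly non-square. We construct plant-independent lossless filters, called ladders, that turn quadratic inequalities on $n$ values of the nonlinearity into *Integral Quadratic Constraints* (IQCs). Every bounded rational IQC that the nonlinearity satisfies, incrementally or not, arises in this way up to an error $O(n^{-1/2})$. After artificial outputs are appended to the linear block, SRG separation in some ladder embedding is necessary and sufficient for incremental stability along the usual gain homotopy, and the gain bound converges to the true incremental $L_2$-gain. For incrementally stable systems in *Linear Fractional Representation* (LFR) form, we obtain outer bounds that converge to the closure of the scaled graph and, under a rank condition, of the SRG. Finally, an explicit embedding with three taps improves on the incremental circle criterion.

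## 1 Introduction

The SRG [2] represents a nonlinear operator by a subset of the complex plane. Separation of two such sets proves incremental stability of a feedback loop, and their distance bounds its gain [3,4]. For *Linear Time-Invariant* (LTI) systems the SRG can be computed exactly [1,8]. For interconnections with nonlinear elements, SRG calculus gives outer bounds, and for a scalar Lur'e system the separation test reduces to the incremental circle criterion. The usual remedy is not available, because O'Shea–Zames–Falb multipliers do not preserve incremental positivity [5]; see [6] for a recent account.

Krebbekx, Tóth and Das [1] extended SRG analysis to non-square systems by padding signals with zeros and restricting the embedded operator to its original inputs. They observed that the position of the zeros and the loop transformations are free, and left this freedom for further research. We ask how far the freedom to embed can take SRG analysis.

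Our key idea is to embed signals through a tall lossless filter. The filter is rational and deterministic, but its outputs have the same correlations as samples of the signal taken at the ticks of a Poisson clock. Static inequalities for the nonlinearity therefore survive the embedding. Running the clock in the other direction, to hold samples, shows that nothing is lost in the limit. For a stable rational LTI block and a globally Lipschitz static nonlinearity, we prove the following.

1. The multipliers generated by these filters are dense among all bounded rational multipliers of the nonlinearity (Theorem 1). This also gives a necessary and sufficient multiplier test for absolute stability of strictly proper scalar plants with slope-restricted nonlinearities (Corollary 1).
2. With artificial outputs, SRG separation is necessary and sufficient for incremental stability along the gain homotopy, and its gain bound is asymptotically exact (Theorem 2). The homotopy is no restriction if the plant is strictly proper and zero lies in the closed convex hull of the Jacobians. For two LTI blocks, the stability test needs no artificial outputs (Theorem 3).
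3. The SRG of an incrementally stable LFR is the limit of convex outer bounds if the transfer matrix from the input to the nonlinearity has full row rank. The same holds for the scaled graph without this condition (Theorem 4). In the incremental case, with polytopic Jacobians and strictly proper paths leaving the nonlinearity, the bounds are given by semidefinite programs whose size is exponential in $n$.
4. Three taps beat the incremental circle criterion for every scalar plant whose peak gain is attained at a single pair of frequencies and off the real axis (Proposition 2).

The closest earlier work is in discrete time. There, inequalities on finitely many consecutive samples go back to Willems and Brockett [10]. They were recently used for ReLU networks [11] and, by Kharitenko [12], to show that the O'Shea–Zames–Falb test is conservative. In continuous time, constraints on deterministically delayed signals appear in [13]. Such multipliers are almost periodic in frequency, so they cannot approximate a non-constant rational multiplier uniformly. Powers of a first-order lag were used in [14] to parametrize Zames–Falb multipliers, and IQCs [7] were used to bound scaled graphs in [9]. It is classical that a stable loop admits a quadratic separator built from the plant [15]; the difficulty is to verify that the nonlinearity satisfies it. Non-quadratic Lyapunov functions give a state-space route beyond the circle criterion [16–18]. To our knowledge, no complete family of continuous-time multipliers with a finite-dimensional static description was known, nor an asymptotically exact SRG method for nonlinear systems.

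Section 2 fixes the setting and Section 3 introduces the ladder. Section 4 treats feedback loops and Section 5 treats LFRs. Section 6 contains examples and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

Signals in $L_2^d$ are real, square integrable on $[0,\infty)$, and extended by zero to $t<0$. Truncation at time $T$ is $P_T$, and delay by $T$ is $S_T$. The Euclidean and spectral norms are $|\cdot|$. The proper stable real rational matrices form $RH_\infty$. Frequency-dependent matrices act on signals through the Fourier transform, and $\omega$ ranges over $\mathbb R\cup\{\infty\}$. Every bounded Hermitian real rational multiplier can be written as $H+H^*$ with $H\in RH_\infty$.

We write $\Gamma$ for the incremental $L_2$-gain, $D_r(x)$ for a closed disk, and $r_{\min}(\mathcal C)=\sup_{\zeta\in\mathcal C}|\zeta|$. Step functions have finitely many steps and compact support.

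### 2.2 Systems and Stability

Let $\phi:\mathbb R^{n_z}\to\mathbb R^{n_w}$ be globally Lipschitz and not identically zero, with $\phi(0)=0$. Put $(\Phi z)(t)=\phi(z(t))$. Let $\mathcal J$ be the closed convex hull of the Jacobians of $\phi$ at its points of differentiability. Mollifying $\phi$ and integrating along a segment gives

$$\phi(x)-\phi(x')\in\mathcal J\,(x-x').\tag{1}$$

An *increment* of $\Phi$ is a pair $(z_1-z_2,\Phi z_1-\Phi z_2)$ with $z_1,z_2\in L_2^{n_z}$. Increments of $\phi$ are defined in the same way.

For $G\in RH_\infty^{n_z\times n_w}$, let $[\Phi,-G]$ be the map $u\mapsto w$ defined by $z=u+Gw$, $w=\Phi z$. We call it *incrementally stable* if $I-G\Phi$ has a causal inverse on $L_2^{n_z}$ with finite incremental gain. This includes well-posedness. Define

$$\rho(\tau)=\inf\frac{\|z-\tau Gw\|}{\|w\|},\tag{2}$$

where the infimum is over increments $(z,w)$ with $w\ne0$. If $[\Phi,-\tau G]$ is incrementally stable, its incremental gain is $1/\rho(\tau)$.

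**Lemma 1.**

a. The loop $[\Phi,-\tau G]$ is incrementally stable for all $\tau\in[0,1]$ if and only if $\inf_{\tau\in[0,1]}\rho(\tau)>0$. This also holds when $\Phi$ is any nonzero causal operator with finite incremental gain.

b. If $\Phi$ is static, $G$ is strictly proper and $0\in\mathcal J$, these conditions are equivalent to incremental stability of $[\Phi,-G]$.

Part a is the homotopy argument of [4,1], and part b is a linearization argument in the spirit of [16]. Both are proved in the Appendix.

### 2.3 The Scaled Relative Graph in an Embedding

**Definition 1.** An *embedding* is a pair of linear isometries $E,F$ from the input and output spaces of an operator into one real Hilbert space. The SRG of the operator in this embedding consists of all $\zeta\in\mathbb C$ with

$$|\zeta|=\frac{\|y\|}{\|u\|},\qquad \operatorname{Re}\zeta=\frac{\langle Eu,Fy\rangle}{\|u\|^2}$$

for some increment $(u,y)$ with $u\neq0$. The *scaled graph* $\mathrm{SG}_0$ uses input-output pairs in place of increments.

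This is the restricted-domain SRG of [1], where $E$ and $F$ pad with zeros. In a feedback loop, $E$ always embeds $z$ and $F$ embeds $w$. Thus the finite points of $\mathrm{SRG}(\Phi)^{-1}$ satisfy $|\zeta|=\|z\|/\|w\|$ and $\operatorname{Re}\zeta=\langle Ez,Fw\rangle/\|w\|^2$.

**Lemma 2.** In every embedding, $\operatorname{dist}(\mathrm{SRG}(\Phi)^{-1},\tau\,\mathrm{SRG}(G))\le\rho(\tau)$.

*Proof.* Let $\zeta_1,\zeta_2$ be the points in the closed upper half-plane generated by an increment $(z,w)$ with $w\ne0$ and by $(Gw,w)$. After division by $\|w\|$, the components of $Ez$ and $EGw$ along $Fw$ are $\operatorname{Re}\zeta_1$ and $\operatorname{Re}\zeta_2$. Their orthogonal components have norms $\operatorname{Im}\zeta_1$ and $\operatorname{Im}\zeta_2$. The reverse triangle inequality gives $\|z-\tau Gw\|\ge|\zeta_1-\tau\zeta_2|\,\|w\|$. ∎

### 2.4 Nonlinear Systems in LFR Form

An LFR $y=Ru$ is given by $w=\Phi z$ and

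$$z=G_{zw}w+G_{zu}u,\qquad y=G_{yw}w+G_{yu}u,\tag{3}$$

with all four blocks in $RH_\infty$. The SRG of $R$ is taken as in [1], so inner products of $u$ and $y$ are formed after padding with zeros.

**Problem statement:** Find embeddings in which the nonlinearity is bounded by static finite-dimensional inequalities and Lemma 2 loses nothing, and use them to determine the SRG of $R$.

## 3 The Ladder Embedding

### 3.1 Construction

Fix $n\in\mathbb N$ and $h>0$. Unless stated otherwise, $h=n^{-1/2}$. The lag $\theta(s)=1/(1+hs)$ satisfies $|\theta|^2+|1-\theta|^2=1$ on the imaginary axis. Define the rows $\psi_i$ of $\Psi\in RH_\infty^{n\times n}$ by

$$\psi_1=e_1^\top,\qquad \psi_i=\theta\,\psi_{i-1}+(1-\theta)\,e_i^\top .$$

Since $\psi_l$ is supported on the first $l$ coordinates, induction gives

$$\psi_i\psi_l^*=\theta^{[i-l]},\tag{4}$$

where $\theta^{[m]}=\theta^m$ for $m\ge0$ and $\theta^{[m]}=\bar\theta^{\,-m}$ for $m<0$.

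The *ladder* $\mathcal L$ maps $v\in L_2^d$ to the $nd\times n$ matrix-valued signal whose $(i,m)$ block is $n^{-1/2}\Psi_{im}v$. We call its block rows *taps*. With the Frobenius inner product, (4) shows that $\mathcal L$ is a causal isometry. For a constant matrix $X$ with $n\times n$ blocks $X_{li}$,

$$\langle\mathcal Lv,X\mathcal Lv'\rangle=\langle v,\Pi_Xv'\rangle,\qquad \Pi_X:=\frac1n\sum_{l,i}X_{li}\,\theta^{[i-l]}.\tag{5}$$

Note that $\Pi_I=I$ and $\Pi_{X^\top}=\Pi_X^*$. By (4), $X\succeq0$ implies $\Pi_X\succeq0$ at every frequency.

**Definition 2.** For a real matrix $C$ with $|C|\le1$, the *ladder embedding* is

$$Ez=(\mathcal Lz,\,0),\qquad Fw=\big(C\mathcal Lw,\,(I-C^\top C)^{1/2}\mathcal Lw\big).$$

It satisfies $\langle Ez,Fw\rangle=\langle z,\Pi_Cw\rangle$. The embeddings of [1] correspond to $n=1$ with $C$ a partial permutation matrix.

### 3.2 Sampling and Holding

Let $N(t)$ be a Poisson process of rate $1/h$, with $N(0)=0$. Put $t_1=0$, and let $t_2<t_3<\dots$ be its jump times.

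**Lemma 3 (sampling).** For $v\in L_2^d$, let $x(t)=(v(t-t_1),\dots,v(t-t_n))$. Then, for every $h>0$,

$$\langle v,\Pi_Xv\rangle=\frac1n\,\mathbb E\int_0^\infty x(t)^\top Xx(t)\,dt .$$

*Proof.* The gaps between the $t_i$ are independent and exponential with mean $h$. Hence $\mathbb E\,e^{-j\omega(t_i-t_l)}=\theta^{[i-l]}(j\omega)$. Apply Parseval's theorem to each term $\langle S_{t_l}v,X_{li}S_{t_i}v\rangle$. ∎

For the opposite direction, let $H\in RH_\infty$, and let $k$ be the impulse response of $H-H(\infty)$. Define

$$H_m=H(\infty)\,\delta_{m0}+\int_0^\infty k(t)\,e^{-t/h}\frac{(t/h)^m}{m!}\,dt,\qquad m\ge0 .$$

Let $\mathcal T(H)$ be the $n\times n$ block matrix whose $(l,i)$ block is $H_{i-l}$ for $i\ge l$ and zero otherwise. Finally, put

$$\beta(H)=\|s^2H'(s)\|_\infty+\int_0^\infty t\,|k(t)|\,dt .$$

This is a finite seminorm on $RH_\infty$.

**Lemma 4 (holding).** For a tuple $x=(x_1,\dots,x_n)$, define the random step function $\tilde x(t)=x_{n-N(t)}$ if $N(t)<n$, and $\tilde x(t)=0$ otherwise. Then

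$$\mathbb E\langle\tilde x,H\tilde x'\rangle=h\,x^\top\mathcal T(H)\,x'.\tag{6}$$

Moreover, $|\mathcal T(H)|\le\|H\|_\infty$ and

$$\|\Pi_{\mathcal T(H)}-H\|_\infty\le\beta(H)\,n^{-1/2}.\tag{7}$$

*Proof.* The process spends expected time $h$ in each state. This proves (6) for constant $H$, and in particular $\mathbb E\|\tilde x\|^2=h|x|^2$. For the convolution part, independence of the increments of $N$ shows that the coefficient between $x_l$ and $x'_i$ vanishes for $i<l$. For $i\ge l$ it equals

$$\int_0^\infty\mathbb P\big(N(r)=n-i\big)\,dr\int_0^\infty\mathbb P\big(N(t)=i-l\big)\,k(t)\,dt .$$

The first factor is $h$, which proves (6). The norm bound follows from (6) and the Cauchy–Schwarz inequality.

By (5), $\Pi_{\mathcal T(H)}=\sum_{m<n}(1-m/n)H_m\theta^m$. Summing the exponential series gives

$$\sum_{m\ge0}H_m\theta^m=H\Big(\frac{1-\theta}{h}\Big)=H\Big(\frac{s}{1+hs}\Big).$$

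On the imaginary axis, these two sums differ by at most

$$\frac1n\sum_m m|H_m|\le\frac1{nh}\int_0^\infty t|k(t)|\,dt .$$

Now let $\hat H(\lambda)=H(1/\lambda)$, which belongs to $RH_\infty$. Then $H(s/(1+hs))=\hat H(1/s+h)$. By the maximum principle, $|\hat H'|\le\|s^2H'\|_\infty$ on the closed right half-plane. Hence $\|H(s/(1+hs))-H\|_\infty\le h\|s^2H'\|_\infty$. Since $h=1/(nh)=n^{-1/2}$, (7) follows. ∎

### 3.3 Completeness

Let $\mathcal K$ be a collection of subsets of $\mathbb R^d$, each containing $0$. A tuple is *admissible* if all its entries lie in one $K\in\mathcal K$. A signal in $L_2^d$ is admissible if almost all its values lie in one $K\in\mathcal K$. Define the convex cone

$$\mathcal X_n=\{X=X^\top\mid x^\top Xx\ge0\text{ for all admissible }x\in\mathbb R^{nd}\}.$$

For incremental analysis, $\mathcal K$ consists of one set, the increments of $\phi$. Every increment of $\Phi$ is then admissible, and every admissible step function is an increment of $\Phi$. For non-incremental analysis, $\mathcal K$ consists of the graph of $\phi$, or of the graphs of all members of a class of nonlinearities.

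**Theorem 1.**

a. If $X\in\mathcal X_n$, then $\langle v,\Pi_Xv\rangle\ge0$ for every admissible signal $v$.

b. Let $\Pi=H+H^*$ with $H\in RH_\infty^{d\times d}$, and suppose that $\langle v,\Pi v\rangle\ge0$ for every admissible step function $v$. Then, for every $n$,

$$X=\mathcal T(H)+\mathcal T(H)^\top\in\mathcal X_n\qquad\text{and}\qquad\|\Pi_X-\Pi\|_\infty\le2\beta(H)\,n^{-1/2}.$$

*Proof.* In Lemma 3, the tuple $x(t)$ is admissible for almost every $t$, which proves a. If $x$ is an admissible tuple, then $\tilde x$ is almost surely an admissible step function. By (6), $h\,x^\top Xx=\mathbb E\langle\tilde x,\Pi\tilde x\rangle\ge0$. The error bound follows from (7). ∎

The multipliers $\Pi_X$ are valid for every finite $n$, with no discretization error to be accounted for. Neither the ladder nor the cone $\mathcal X_n$ depends on the plant.

## 4 Analysis of Non-Square Feedback Systems

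### 4.1 Nonlinear Loops

Choose $g>\|G\|_\infty$. By spectral factorization, there is $W\in RH_\infty$ with $G^*G+W^*W=g^2I$. We append $W$ as artificial outputs, which the nonlinearity ignores:

$$\tilde G=\begin{bmatrix}G\\W\end{bmatrix},\qquad\tilde\phi(z,z')=\phi(z).$$

Since $z'$ is free, this leaves $\rho$ in (2) unchanged. We use the ladder embedding with $C_n=\mathcal T(\tilde G)/g$, which is a contraction by Lemma 4.

The nonlinearity is bounded by a static construction. Consider all real triples $(a,b,c)$ such that

$$a|z|^2+2b\,z^\top C_nw+c|w|^2\ge0\tag{8}$$

whenever $(z_i,w_i)$, $i=1,\dots,n$, are increments of $\tilde\phi$. Let $\mathcal S_n$ be the set of $\zeta\in\mathbb C$ with $a|\zeta|^2+2b\operatorname{Re}\zeta+c\ge0$ for all these triples. By Theorem 1a and (5), $\mathcal S_n$ contains all finite points of $\mathrm{SRG}(\tilde\Phi)^{-1}$.

**Theorem 2.** Let $G\in RH_\infty^{n_z\times n_w}$ and let $\phi$ be as in Section 2.2. Define

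$$r_{n,\tau}=\operatorname{dist}\big(\mathcal S_n,\tau\,\mathrm{SRG}(\tilde G)\big),\qquad\delta_n=\big(2g\beta(\tilde G)\big)^{1/2}n^{-1/4}.$$

Then, for all $n$ and all $\tau\in[0,1]$,

$$\rho(\tau)-\delta_n\le r_{n,\tau}\le\rho(\tau).\tag{9}$$

Consequently:

a. The loop $[\Phi,-\tau G]$ is incrementally stable for all $\tau\in[0,1]$ if and only if $\inf_\tau r_{n,\tau}>0$ for some $n$.

b. In that case, $\Gamma([\Phi,-G])\le1/r_{n,1}$ and $1/r_{n,1}\to\Gamma([\Phi,-G])$ as $n\to\infty$.

c. If $G$ is strictly proper and $0\in\mathcal J$, the conditions in a are equivalent to incremental stability of $[\Phi,-G]$.

*Proof.* The upper bound in (9) follows from Lemma 2. For the lower bound, note that $\|\tilde Gw\|=g\|w\|$. By (2), every increment $(z,w)$ of $\tilde\Phi$ therefore satisfies

$$\|z\|^2-2\tau\langle z,\tilde Gw\rangle+\big(\tau^2g^2-\rho(\tau)^2\big)\|w\|^2\ge0 .$$

Apply this to held tuples and take expectations using (6). This gives (8) with $(a,b,c)=(1,-\tau g,\tau^2g^2-\rho(\tau)^2)$. Hence

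$$|\zeta-\tau g|\ge\rho(\tau)\quad\text{for all }\zeta\in\mathcal S_n .$$

Next, let $\zeta\in\mathrm{SRG}(\tilde G)$ be generated by $w$. Then $|\zeta|=g$, and by (7),

$$\operatorname{Re}\zeta=\frac{\langle\tilde Gw,\Pi_{\mathcal T(\tilde G)}w\rangle}{g\|w\|^2}\ge g-\beta(\tilde G)\,n^{-1/2}.$$

So $|\zeta-g|^2=2g(g-\operatorname{Re}\zeta)\le\delta_n^2$, that is, $\mathrm{SRG}(\tilde G)\subseteq D_{\delta_n}(g)$. This proves (9). Parts a–c follow from Lemma 1. ∎

**Remark 1.** The disk $D_{\delta_n}(g)$ has the chord property. The theorem thus remains true if chords are added to $\mathrm{SRG}(\tilde G)$, as in [1].

**Remark 2.** The condition $0\in\mathcal J$ is a normalization. For $M\in\mathcal J$, replace $\phi(x)$ by $\phi(x)-Mx$ and $G$ by $(I-GM)^{-1}G$. If $G$ is strictly proper and the loop is incrementally stable, the new plant is stable by (15) in the Appendix.

### 4.2 Linear Loops

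For two LTI blocks, the choice of embedding alone makes the stability test exact.

**Theorem 3.** Let $G\in RH_\infty^{n_z\times n_w}$ and $0\ne H\in RH_\infty^{n_w\times n_z}$. The loop $[H,-\tau G]$ is stable for all $\tau\in[0,1]$ if and only if, in some ladder embedding and without artificial outputs,

$$\inf_{\tau\in[0,1]}\operatorname{dist}\big(\mathrm{SRG}(H)^{-1},\tau\,\mathrm{SRG}(G)\big)>0 .$$

*Proof.* Sufficiency follows from Lemmas 1a and 2. For necessity, fix $\omega$ and put $L=G(j\omega)H(j\omega)$. By stability, $L$ has no eigenvalue in $[1,\infty)$. We claim that some skew-Hermitian $Y$ satisfies

$$I-\tfrac12(L+L^*)-YL+L^*Y\succ0 .\tag{10}$$

The argument is of the type used for $(D,G)$-scalings in [19]. If there is no such $Y$, a separating hyperplane gives a nonzero $Q\succeq0$ with $LQ=QL^*$ and $\operatorname{tr}LQ\ge\operatorname{tr}Q$. The range of $Q$ is then invariant under $L$. On this range, $B=Q^{-1/2}(LQ)Q^{-1/2}$ is Hermitian and similar to the restriction of $L$. So $B\prec I$, which gives $\operatorname{tr}LQ<\operatorname{tr}Q$, a contradiction.

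Condition (10) is open and convex in $Y$. By a partition of unity and averaging over $\pm\omega$, we may take $Y(\omega)$ continuous on $\mathbb R\cup\{\infty\}$ with $Y(-\omega)=\overline{Y(\omega)}$. Put $\Lambda=(\tfrac12I+Y)G$. The form $|z|^2-2\operatorname{Re}z^*\Lambda w$ vanishes on $z=Gw$, and by (10) it is positive definite on $w=Hz$. After subtracting $\varepsilon|w|^2$ for a small $\varepsilon>0$, it is uniformly negative definite on the first subspace and uniformly positive definite on the second.

These properties survive small uniform changes of $\Lambda$. By the Weierstrass theorem, $\Lambda$ is a uniform limit of functions $H_a+H_b^*$ with $H_a,H_b\in RH_\infty$. By (7), we may therefore assume that $\Lambda=\lambda\Pi_C$ for some $n$, some $\lambda>0$ and some contraction $C$.

In the corresponding embedding, let $f(\zeta)=|\zeta|^2-2\lambda\operatorname{Re}\zeta-\varepsilon$. For some $\eta\in(0,\varepsilon]$, we have $f\ge\eta$ on $\mathrm{SRG}(H)^{-1}$ and $f\le-\eta$ on $\mathrm{SRG}(G)$. The disk $\{f\le-\eta\}$ contains $0$, hence it contains $\tau\,\mathrm{SRG}(G)$. It lies at positive distance from $\{f\ge\eta\}$. ∎

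### 4.3 Absolute Stability

Let $\mathcal F$ be the class of scalar nonlinearities with $\phi(0)=0$ and slopes in $[0,1]$. Let $\mathcal K$ consist of their graphs.

**Corollary 1.** Let $G\in RH_\infty$ be scalar and strictly proper. The loops $[\Phi,-G]$, $\phi\in\mathcal F$, have uniformly bounded non-incremental $L_2$-gain if and only if there are $n$ and $X\in\mathcal X_n$ with

$$\begin{bmatrix}G\\1\end{bmatrix}^*\Pi_X\begin{bmatrix}G\\1\end{bmatrix}<0\quad\text{for all }\omega .$$

*Proof.* Suppose the gains are at most $\gamma$. Then $\|z-Gw\|^2-\gamma^{-2}\|w\|^2\ge0$ for all admissible signals. The multiplier of this IQC equals $-\gamma^{-2}$ on $(G,1)$, so Theorem 1b gives the required $X$ for large $n$.

Conversely, $\tau\phi\in\mathcal F$ for $\tau\in[0,1]$. Each loop $[\tau\Phi,-G]$ is well-posed, since $G$ is strictly proper and $\phi$ is Lipschitz, and each $\tau\Phi$ satisfies the IQC $\Pi_X$ by Theorem 1a. Together with the frequency condition, these are the hypotheses of the IQC theorem [7, Thm. 1], which gives stability. Substituting $z=Gw+u$ into the IQC bounds the gain in terms of $G$ and $\Pi_X$ only. ∎

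## 5 Computing the SRG of an LFR

Assume that $[\Phi,-G_{zw}]$ is incrementally stable, which Theorem 2 can be used to verify. For $\nu\in L_2^{n_z}$, let $R_\nu$ be the system (3) with the bias $\nu$ added to $z$. We treat two cases together.

- In the *incremental case*, $\mathcal K$ consists of the set of increments of $\phi$, and $\Sigma$ is the closure of $\bigcup_\nu\mathrm{SRG}(R_\nu)$.
- In the *non-incremental case*, $\mathcal K$ consists of the graph of $\phi$, and $\Sigma$ is the closure of $\mathrm{SG}_0(R)$.

Call a real triple $(a,b,c)$ *certified at level $n$* if some $X\in\mathcal X_n$ satisfies

$$a|y|^2+2b\operatorname{Re}u^*y+c|u|^2\ge\begin{bmatrix}z\\w\end{bmatrix}^*\Pi_X(j\omega)\begin{bmatrix}z\\w\end{bmatrix}\tag{11}$$

for all $\omega$ and all complex vectors $w,u$, where $z,y$ are given by (3) at $s=j\omega$. This condition is convex in $(a,b,c,X)$. Let $\mathcal G_n$ be the set of $\zeta$ with $a|\zeta|^2+2b\operatorname{Re}\zeta+c\ge0$ for all certified triples.

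**Theorem 4.** Let $[\Phi,-G_{zw}]$ be incrementally stable. In both cases, $\Sigma\subseteq\mathcal G_n$ for every $n$, the Hausdorff distance between $\mathcal G_n$ and $\Sigma$ is $O(n^{-1/8})$, and

$$0\le r_{\min}(\mathcal G_n)^2-r_{\min}(\Sigma)^2=O(n^{-1/4}).$$

In the incremental case, if $G_{zu}$ has full row rank as a rational matrix, then $\Sigma$ is the closure of $\mathrm{SRG}(R)$ and $r_{\min}(\Sigma)=\Gamma(R)$.

The rank condition holds for the loop of Section 4, where $G_{zu}=I$. It also holds whenever $n_z=1$ and $G_{zu}\ne0$.

*Proof.* Let $\mathcal V$ be the set of increments of $\Phi$ in the incremental case, and its graph in the other case. For $v=(z,w)\in\mathcal V$ and $u\in L_2$, define $y$ by (3) and put

$$e=z-G_{zw}w-G_{zu}u .$$

Call $(v,u)$ *consistent* if $e=0$. The constants $c_i$ below depend only on the system.

*Step 1: correcting a residual.* Let $v$ come from $z_1,z_2$, with $z_2=0$ in the non-incremental case. Put $J=(I-G_{zw}\Phi)^{-1}$ and $\nu=z_2-G_{zw}\Phi z_2$. Then $z_2=J\nu$ and $z_1=J(\nu+G_{zu}u+e)$. It follows that the consistent pairs with $u\neq0$ generate exactly the points whose closure defines $\Sigma$. Replacing $z_1$ by $J(\nu+G_{zu}u)$ gives a consistent pair $(v',u)$, and

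$$\|v-v'\|\le c_1\|e\|,\qquad\|v\|\le c_1(\|u\|+\|e\|).\tag{12}$$

In particular, $\Sigma$ is compact. Integrating (11) along a consistent pair and using Theorem 1a gives $\Sigma\subseteq\mathcal G_n$.

*Step 2: convexity.* Put $\chi(\zeta)=(\operatorname{Re}\zeta,|\zeta|^2)$. We show that $\chi(\Sigma)$ is convex, using the time-shift argument of Megretski and Treil [20]. Let $\mathcal C$ be the closure of the set of vectors $(\|u\|^2,\langle u,y\rangle,\|y\|^2)$ of consistent pairs.

Given two consistent pairs, take $v=P_Tv_1+S_Tv_2\in\mathcal V$ and $u=u_1+S_Tu_2$. As $T\to\infty$, both $e$ and $y-y_1-S_Ty_2$ tend to zero in norm, while $S_T$ tends to zero weakly. By (12), the sum of the two vectors lies in $\mathcal C$. Hence $\mathcal C$ is closed under addition.

The set $\chi(\Sigma)$ is obtained from the vectors in $\mathcal C$ with positive first entry by dividing by that entry. Positive integer combinations of two such vectors give a dense subset of the segment between the corresponding points. As $\chi(\Sigma)$ is closed, it is convex.

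*Step 3: certifying the supporting half-planes.* Let $a^2+4b^2=1$, and choose $c$ so that $a|\zeta|^2+2b\operatorname{Re}\zeta+c$ has minimum zero on $\Sigma$. Then $c$ is bounded uniformly in $(a,b)$. The form

$$q(v,u)=a\|y\|^2+2b\langle u,y\rangle+c\|u\|^2$$

is nonnegative on consistent pairs. By (12), $q(v,u)\ge-c_2\|e\|(\|u\|+\|e\|)$ for all $v\in\mathcal V$ and all $u$. Young's inequality and (12) now give a constant $c_3$ such that, for all $\eta\in(0,1]$,

$$q(v,u)+\eta\|u\|^2+\frac{c_3}{\eta}\|e\|^2-\frac{\eta}{c_3}\big(\|v\|^2+\|u\|^2\big)\ge0 .\tag{13}$$

This is a rational IQC for the signal $(v,u)$, whose values lie in $K\times\mathbb R^{\dim u}$. Its multiplier is a linear combination of finitely many fixed rational multipliers, with coefficients of size $O(1/\eta)$. Theorem 1b therefore gives a matrix $\hat X$, nonnegative on admissible tuples, such that $\Pi_{\hat X}$ is within $c_4/(\eta\sqrt n)$ of that multiplier.

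Choose $\eta=(2c_3c_4)^{1/2}n^{-1/4}$, which is at most one for large $n$. The error is then at most $\eta/(2c_3)$. With $\check X=\hat X+\frac{\eta}{2c_3}I$, we obtain at every frequency

$$\begin{bmatrix}v\\u\end{bmatrix}^*\Pi_{\check X}\begin{bmatrix}v\\u\end{bmatrix}\le a|y|^2+2b\operatorname{Re}u^*y+(c+\eta)|u|^2+\frac{c_3}{\eta}|e|^2 .\tag{14}$$

It remains to remove $u$ from the multiplier. Tuples with $v=0$ are admissible, so the $u$-block of $\hat X$ is positive semidefinite and that of $\check X$ is positive definite. Let $X$ be the Schur complement of this block in $\check X$. Its quadratic form is the minimum of that of $\check X$ over the $u$-entries, so $X\in\mathcal X_n$. Moreover, $\check X\succeq X\oplus0$, and hence $\Pi_{\check X}\succeq\Pi_X\oplus0$. Setting $e=0$ in (14) shows that $(a,b,c+\eta)$ is certified.

*Step 4: convergence.* By Steps 2 and 3, $\chi(\mathcal G_n)$ lies within distance $\eta$ of $\chi(\Sigma)$. This gives the bound on the radii. Both sets are symmetric about the real axis, and $|\operatorname{Im}\zeta|=(|\zeta|^2-(\operatorname{Re}\zeta)^2)^{1/2}$. So their Hausdorff distance is $O(\eta^{1/2})$.

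*Step 5: removing the bias.* Under the rank condition, $G_{zu}$ has dense range on $L_2(\mathbb R)$. Given $\nu$, choose a compactly supported $u_0$ on $\mathbb R$ with $G_{zu}u_0$ close to $\nu$. Choose $T$ so that $u_T=S_Tu_0$ is supported in $[0,\infty)$, and put $\nu'=G_{zu}u_T$. Then

$$R(u+u_T)=R_{\nu'}u+G_{yu}u_T,$$

so $\mathrm{SRG}(R_{\nu'})\subseteq\mathrm{SRG}(R)$. Furthermore, $\nu'$ is close to $S_T\nu$, we have $R_{S_T\nu}S_T=S_TR_\nu$, and $R_\nu u$ is Lipschitz in $\nu$ uniformly in $u$. Hence every point of $\mathrm{SRG}(R_\nu)$ is a limit of points of $\mathrm{SRG}(R)$. ∎

For a diagonal nonlinearity with independent scalar channels, $\mathcal J$ is a box. The next result covers this case.

**Proposition 1.** In the incremental case, suppose that $\mathcal J$ is a polytope with $V$ vertices and that $G_{zw}$ and $G_{yw}$ are strictly proper. Then Theorem 4 remains true if $\mathcal X_n$ is replaced by the set of symmetric $X$ with

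$$X_{w_iw_i}\preceq0\quad(i=1,\dots,n),\qquad\begin{bmatrix}I\\M\end{bmatrix}^\top X\begin{bmatrix}I\\M\end{bmatrix}\succeq0$$

for all $V^n$ matrices $M=\operatorname{diag}(M_1,\dots,M_n)$ built from vertices. Here the $z$-entries are ordered before the $w$-entries.

*Proof.* The first condition makes the form concave in each $w_i$. By (1), the second then implies $X\in\mathcal X_n$.

Conversely, consider the matrix $X$ from Step 3. Scaling small increments shows that it satisfies the second condition whenever the $M_i$ are Jacobians. Every vertex of $\mathcal J$ is a limit of Jacobians, so the condition holds at the vertices. The diagonal blocks of $\check X$ are all equal, and they equal $\Pi_{\check X}(\infty)$ because $\theta(\infty)=0$. Taking $\omega=\infty$, $z=0$ and $u=0$ in (14) gives $X_{w_iw_i}\preceq\check X_{w_iw_i}\preceq0$. ∎

By the Kalman–Yakubovich–Popov lemma [21], applied to a minimal realization, (11) is one linear matrix inequality. Under the assumptions of Proposition 1, minimizing $c$ for given $(a,b)$ is therefore a semidefinite program. The choice $(a,b)=(-1,0)$ gives the squared gain bound.

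## 6 Examples

### 6.1 Three Taps Beat the Circle Criterion

Let $\phi$ be scalar with slopes in $[-1,1]$. In the usual embedding its SRG is bounded by the unit disk. We now cut two caps off this disk.

For $\alpha\in\mathbb R$, define the $3\times3$ matrix and the number

$$(C_\alpha)_{li}=\tfrac23\cos\Big(\alpha+\tfrac{2\pi}3(i-l)\Big),\qquad\sigma=\frac{|\cos\alpha|+\sqrt{\cos^2\alpha+24}}6 .$$

The matrix vanishes on $(1,1,1)$ and rotates the orthogonal plane, so it is a contraction. Note that $\sigma<1$ unless $\sin\alpha=0$.

**Lemma 5.** If $z,w\in\mathbb R^3$ and $|w_i|\le|z_i|$ for each $i$, then $|z^\top C_\alpha w|\le\sigma|z|^2$.

*Proof.* By linearity in $w$, it suffices to take $w=\Delta z$ with $\Delta$ a diagonal sign matrix. Up to sign and cyclic symmetry, $\Delta=I$ or $\Delta=\operatorname{diag}(-1,1,1)$. In the first case, the symmetric part of $C_\alpha\Delta$ has norm $|\cos\alpha|\le\sigma$. In the second, it has the eigenvalue $\tfrac13\cos\alpha$ on $(0,1,1)$. On the orthogonal complement it is

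$$\begin{bmatrix}-\tfrac23\cos\alpha&-\sqrt{2/3}\,\sin\alpha\\-\sqrt{2/3}\,\sin\alpha&\cos\alpha\end{bmatrix},$$

whose eigenvalues are $(\cos\alpha\pm\sqrt{\cos^2\alpha+24})/6$. ∎

To keep the formulas short, we use exact delays. In Definition 2, take $C=C_\alpha$ and replace $\mathcal Lv$ by $3^{-1/2}(v,S_Tv,S_{2T}v)$. Applying Lemma 5 at each time gives

$$\mathrm{SRG}(\Phi)\subseteq\{\zeta\mid|\zeta|\le1,\ |\operatorname{Re}\zeta|\le\sigma\}.$$

In this embedding $\langle Ez,Fw\rangle=\langle z,\Lambda w\rangle$, where $\Lambda(j\omega)=\frac13\sum_{l,i}(C_\alpha)_{li}e^{-j(i-l)\omega T}$. At $\omega T=2\pi/3$ this equals $e^{j\alpha}$.

**Proposition 2.** Let $G\in RH_\infty$ be scalar with $\|G\|_\infty=1$. Suppose the peak is attained only at $\pm\omega_0$, where $0<\omega_0<\infty$, and that $G(j\omega_0)=e^{j\alpha}$ is not real. Then there is $\kappa>1$ such that, in the above embedding with $T=2\pi/(3\omega_0)$, SRG separation proves incremental stability of $[\Phi,-\kappa G]$ for every $\phi$ with slopes in $[-1,1]$.

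*Proof.* For $\mu>0$, let $f(\zeta)=(1+\mu\sigma)|\zeta|^2-\mu\operatorname{Re}\zeta-1$. The bound on $\mathrm{SRG}(\Phi)$ gives $f\ge0$ on $\mathrm{SRG}(\Phi)^{-1}$. By Parseval's theorem, the values of $f$ on $\mathrm{SRG}(\kappa G)$ are at most the supremum over $\omega$ of

$$\big(\kappa^2|G|^2-1\big)+\mu\big(\sigma\kappa^2|G|^2-\kappa\operatorname{Re}(\bar G\Lambda)\big).\tag{$\ast$}$$

Take $\kappa=1$. The second bracket is bounded, and it is negative near $\pm\omega_0$, where it takes the value $\sigma-1$. The first bracket is nonpositive, and it is uniformly negative away from $\pm\omega_0$. So the supremum is negative for small $\mu$, and it stays negative for some $\kappa>1$.

Thus $\mathrm{SRG}(\kappa G)$ lies in a disk $\{f\le-\eta\}$ with $0<\eta\le1$. This disk contains $0$, hence all sets $\tau\,\mathrm{SRG}(\kappa G)$. Lemmas 1a and 2 complete the proof. ∎

The same proof works with the rational taps $1,m+1,2m+1$ of a ladder with $h=T/m$ and $m$ large, by Lemma 3 and because $\theta^m(j\omega_0)\to e^{-j\omega_0T}$. There is no conflict with [5], since the multipliers used here are not of the passivity type.

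### 6.2 Mass-Spring-Damper System

Consider a lightly damped mass with a nonlinear spring:

$$G(s)=\frac{0.02}{s^2+0.02s+1},\qquad\kappa=1.2 .$$

Since $G(j)=-j$, the circle criterion fails.

For $\phi(x)=|x|$, no choice of constant embeddings, scalings and loop shifts can succeed either. Such tests see only the $2\times2$ Gram matrix of $(z,w)$. There is $w\ne0$ with $\|\kappa Gw\|=\|w\|$. Increments of $\Phi$ can switch freely between $w=z$ and $w=-z$, so one of them has the same Gram matrix as $(\kappa Gw,w)$.

Now take $\alpha=-\pi/2$ and $T=2\pi/3$. Then $\sigma=\sqrt{2/3}$ and $\Lambda=-j\ell(\omega)$, where

$$\ell(\omega)=\tfrac{2}{3\sqrt3}\,(2\sin\omega T-\sin2\omega T).$$

We have $\ell(1)=1$, $\ell'(1)=0$ and $|\ell''|\le10.2$. With $x=\omega-1$, this gives $\ell\ge1-5.1x^2$. Choose $\mu\kappa=50$ and use $1/G=50(1-\omega^2)+j\omega$. For $\omega\ge0$, the expression $(\ast)$ divided by $-|G|^2$ equals

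$$2500(1+\omega)^2x^2+\omega^2+50\,\omega\,\ell(\omega)-1.44-60\sigma\ \ge\ 2500x^2+52x+0.56\ >\ 0 .$$

Also, $(\ast)$ tends to $-1$ as $\omega\to\infty$. The loop is therefore incrementally stable for every $\phi$ with slopes in $[-1,1]$. This is a slope range 20% wider than the circle criterion allows, obtained without artificial outputs.

## 7 Conclusion

For stable rational plants with globally Lipschitz static nonlinearities, the conservatism of SRG analysis can be removed through the embedding. One plant-independent sequence of lossless filters generates all bounded rational multipliers of the nonlinearity in the limit. With artificial outputs it makes the separation test exact along the gain homotopy. For an incrementally stable LFR it recovers the closed scaled graph and, under a rank condition, the closed SRG.

Three limitations remain. The number of vertex conditions grows exponentially with the number of active taps, and we do not claim that the convergence rates are optimal. If $G_{zu}$ does not have full row rank, the incremental bounds converge to the SRG taken over all biases, which may be larger than that of $R$. Dynamic nonlinearities, such as reset elements, are not covered.

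## Appendix: Proof of Lemma 1

*Part a.* If all the loops are incrementally stable, then $\rho$ is positive on $[0,1]$. It is also Lipschitz with constant $\|G\|_\infty$, so its minimum is positive.

Conversely, suppose $\rho\ge r>0$. Every increment then satisfies $\|z\|\le c\|z-\tau Gw\|$ with $c=1+\|G\|_\infty/r$. Assume that $J_\tau=(I-\tau G\Phi)^{-1}$ exists and is causal, as it is for $\tau=0$. Then $\Gamma(J_\tau)\le c$. The equation $z-(\tau+\eta)G\Phi z=u$ is equivalent to $z=J_\tau(u+\eta G\Phi z)$. This is a contraction in $z$ when $\eta c\|G\|_\infty\Gamma(\Phi)<1$. Its Picard iterates are causal in $u$, so $J_{\tau+\eta}$ exists and is causal. The step size does not depend on $\tau$, so finitely many steps cover $[0,1]$.

*Part b.* Suppose $J_1$ is causal with $\Gamma(J_1)\le c$, and let $\|\cdot\|_T$ be the norm on $[0,T]$. By causality, every increment satisfies $\|z\|_T\le c\|z-Gw\|_T$. Take $z_2$ to be a step function whose values on $[0,T]$ are points of differentiability of $\phi$, and take $z_1=z_2+\varepsilon z$. Divide by $\varepsilon$ and let $\varepsilon\to0$. Dominated convergence gives

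$$\|z\|_T\le c\,\|z-GMz\|_T\quad\text{for all }z,\tag{15}$$

for every step function $M$ on $[0,T]$ whose values are Jacobians.

By fast switching, every step function with values in $\mathcal J$ is a weak-$*$ limit of such functions. Since $G$ is strictly proper, it is compact on $L_2[0,T]$. Hence (15) holds for all step functions with values in $\mathcal J$.

Now let $z_1,z_2$ be step functions. By (1), their increment satisfies $w=Mz$ for a step function $M$ with values in $\mathcal J$. Since $0\in\mathcal J$, the function $\tau M$ also takes values in $\mathcal J$. Letting $T\to\infty$ in (15) gives $\|z\|\le c\|z-\tau Gw\|$, and density extends this to all increments. Thus $\rho(\tau)\ge1/(c\,\Gamma(\Phi))$ on $[0,1]$. The converse implication is immediate. ∎

## References

[1] J. P. J. Krebbekx, R. Tóth and A. Das. Analysis of non-square nonlinear MIMO systems using scaled relative graphs. arXiv:2507.16513.

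[2] E. K. Ryu, R. Hannah and W. Yin. Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. *Math. Program.*, 194:569–619, 2022.

[3] T. Chaffey, F. Forni and R. Sepulchre. Graphical nonlinear system analysis. *IEEE Trans. Autom. Control*, 68(10):6067–6081, 2023.

[4] T. Chaffey, A. Kharitenko, F. Forni and R. Sepulchre. A homotopy theorem for incremental stability. arXiv:2412.01580.

[5] V. V. Kulkarni and M. G. Safonov. Incremental positivity nonpreservation by stability multipliers. *IEEE Trans. Autom. Control*, 47(1), 2002.

[6] W. P. Heath, S. Das and J. Carrasco. Multipliers for forced Lurye systems with slope-restricted nonlinearities. arXiv:2512.24453.

[7] A. Megretski and A. Rantzer. System analysis via integral quadratic constraints. *IEEE Trans. Autom. Control*, 42(6):819–830, 1997.

[8] R. Pates. The scaled relative graph of a linear operator. arXiv:2106.05650.

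[9] T. de Groot, T. Oomen and S. van den Eijnden. Exploiting structure in MIMO scaled graph analysis. arXiv:2504.10135.

[10] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control*, 13(5):539–549, 1968.

[11] S. Vahedi Noori, B. Hu, G. Dullerud and P. Seiler. Integral quadratic constraints for repeated ReLU. arXiv:2603.17137.

[12] A. Kharitenko. Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.

[13] D. Altshuller. *Frequency Domain Criteria for Absolute Stability: A Delay-Integral-Quadratic Constraints Approach*. Springer, 2012.

[14] X. Chen and J. T. Wen. Robustness analysis of LTI systems with structured incrementally sector bounded nonlinearities. *Proc. American Control Conference*, 1995.

[15] T. Iwasaki and S. Hara. Well-posedness of feedback systems: insights into exact robustness analysis and approximate computations. *IEEE Trans. Autom. Control*, 43(5), 1998.

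[16] V. Fromion, M. G. Safonov and G. Scorletti. Necessary and sufficient conditions for Lur'e system incremental stability. *Proc. European Control Conference*, 2003.

[17] S. Waitman et al. Incremental stability of Lur'e systems through piecewise-affine approximations. arXiv:1611.08327.

[18] A. P. Molchanov and Ye. S. Pyatnitskiy. Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. *Systems Control Lett.*, 13, 1989.

[19] G. Meinsma, Y. Shrivastava and M. Fu. A dual formulation of mixed $\mu$ and on the losslessness of $(D,G)$ scaling. *IEEE Trans. Autom. Control*, 42(7), 1997.

[20] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control*, 3(3), 1993.

[21] A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28(1):7–10, 1996.
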